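# A Finite-Time Analysis of Natural Selection with Two-Parent Recombination

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sexual population, selection changes allele frequencies slowly, while recombination quickly destroys the associations that selection creates between genes. Livnat, Papadimitriou, Rubinstein, Valiant and Wan proved that weak selection can fix an arbitrary Boolean trait in polynomial time. However, their process redraws every generation from a product distribution, which removes these associations by assumption. We analyze the Wright–Fisher process itself, in which each individual has two parents. Consider $N$ individuals, $n$ freely recombining loci, and any Boolean trait with advantage $s$ and initial frequency $\alpha$. We prove that the trait fixes with probability
$$\frac{1-e^{-2Ns\alpha}}{1-e^{-2Ns}}+O\big((1+N|s|)^5N^{-1/3}\log^{5/2}(nN)\big).$$
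Thus Kimura's formula for a single gene holds for every genetic architecture, even when $n$ is exponential in a power of $N$. For sufficiently weak selection, a population of size $O(1/(\alpha s))$ fixes the trait with any prescribed constant probability, in a number of generations logarithmic in $n$. We also obtain polynomial bounds for linked loci.

## 1 Introduction

Many traits depend on a combination of genes, and a child need not inherit such a trait even when both parents have it. Selection can nevertheless establish these traits, as in Waddington's experiments [18]. The usual explanation is a separation of time scales. Allele frequencies move slowly, correlations between loci decay quickly, and the population behaves like a product distribution that climbs the gradient of mean fitness. This picture has been justified asymptotically, with the number of loci held fixed [7, 13].

Much less is known in finite time with many loci. Livnat et al. [10] modeled a trait as an arbitrary Boolean function of $n$ genes. They showed that a small advantage makes a polynomially large population consist of satisfying assignments after polynomially many generations. Their process is *decoupled*: after each round of selection, the population is discarded and resampled from the product of its allele frequencies.

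To our knowledge, it has remained open whether their conclusion holds when children inherit from two parents. In that process, selection and sampling create new correlations in every generation. These correlations bias the gradient, and the bias has order $N$ generations in which to accumulate.

Wu, Zhang, Xu and Gu [19] overcame a similar obstacle when they passed from decoupled to two time-scale actor-critic methods. Their argument has three steps:

1. Compare the true trajectory, over one mixing window, with an auxiliary chain in which the slow update is switched off.
2. Bound the progress of the slow variable in terms of the tracking error of the fast one.
3. Telescope, and absorb the cross terms by the Cauchy–Schwarz inequality.

We carry this scheme over to population genetics. The allele frequencies are the actor, the auxiliary chain is neutral evolution, and the critic is a linear approximation of the neutral value function. Our contributions are the following.

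- **Fixation of arbitrary traits with two parents.** We prove the conclusion of [10] for the Wright–Fisher process, under any recombination rule that can separate every pair of loci, for an explicit range of population sizes. With free recombination, the dependence on $n$ improves from polynomial to polylogarithmic.
- **The fixation probability.** Up to a vanishing error, it depends on the trait only through its initial frequency and equals Kimura's one-locus formula [9]. This also identifies the population size that is needed.

**Notation.** The letters $c,C$ and the symbol $O(\cdot)$ refer to absolute constants. Vectors are rows, with norms $|\cdot|_1,|\cdot|_2,|\cdot|_\infty$. We write $e_j$ for the unit vectors of $\mathbb R^N$ and $\bar e=(1/N,\dots,1/N)$. Logarithms are natural.

## 2 Related work

**Selection on product distributions.** The closest result is [10]. There the advantage is inverse polynomial in $n$, the time is polynomial in $n$, and each generation is drawn from a product distribution. Chastain et al. [5] interpreted the infinite-population product dynamics as multiplicative weights. Meir and Parkes [11] showed that the true dynamics can reach a different outcome.

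**Time scales of recombination.** Nagylaki [13] proved that an infinite population stays close to a product distribution under weak selection. Ethier and Nagylaki [7] derived two-locus diffusion limits. Both fix the number of loci. Rabani, Rabinovich and Sinclair [15] and Caputo and Sinclair [4] give rates that are explicit in the number of loci, for recombination without selection. We borrow the device of conditioning on the pedigree from [1, 6], and the branching dual in Lemma B.3 from [8].

**Long-term response to selection.** Kimura's formula [9] concerns one locus. Extending Robertson [16], Paixão and Barton [14] argued that when drift dominates, the ultimate response of a haploid trait is governed by its initial genotypic variance. For a Boolean trait, this is the first-order term in $Ns$ of our formula. The fitness flux theorem of Mustonen and Lässig [12] is an exponential identity of a related kind. We are not aware of an earlier statement of the full formula for arbitrary traits, or of error bounds in the number of loci.

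**Stochastic approximation with Markovian noise.** Conditioning one mixing time into the past was used by Bhandari et al. [2], and the auxiliary chain of [19] comes from Zou et al. [17]. Correcting a slow variable by a value function is classical [3]. These works compare the two chains in total variation. We compare them through a likelihood ratio, and we obtain the tracking bound from the pedigree.

## 3 Preliminaries

### 3.1 Traits and their gradients

Let $n,N\ge2$. A genotype is a point $x\in\{0,1\}^n$, and a trait is any function $f:\{0,1\}^n\to[0,1]$. For $q\in[0,1]^n$, let $\pi_q$ be the product distribution with mean $q$, and put $J(q)=\pi_q(f)$.

The function $J$ is multilinear, with $|\partial_iJ|\le1$ and $|\partial_i\partial_jJ|\le2$. For $I\subseteq[n]$ set $W_I(q)=(\partial_IJ(q))^2\prod_{i\in I}q_i(1-q_i)$. Taylor expansion and orthogonality give
$$J(y)=\sum_{I}\partial_IJ(q)\prod_{i\in I}(y_i-q_i),\qquad \sum_{I\ne\emptyset}W_I(q)=\operatorname{Var}_{\pi_q}f\le\tfrac14. \tag{1}$$

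The additive part of $f$ at $q$ and its variance are
$$g_q(x)=\sum_i\partial_iJ(q)(x_i-q_i),\qquad V(q)=\sum_iW_{\{i\}}(q).$$
Then $|g_q|\le n$, and
$$\pi_q\big(f\cdot(x_i-q_i)\big)=q_i(1-q_i)\partial_iJ(q),\quad \pi_q(fg_q)=\pi_q(g_q^2)=V(q),\quad \pi_q(g_q^4)\le3V(q)^2+V(q)\le1. \tag{2}$$

### 3.2 The Wright–Fisher process with recombination

Fitness is $w=1+sf$, where $|s|\le1/2$. A recombination rule is a distribution $\nu$ on subsets of $[n]$. *Free recombination* means that $\nu$ is uniform. Generation $t$ is a matrix $X_t\in\{0,1\}^{N\times n}$ whose rows are the individuals.

> **Algorithm 1: Selection with two-parent recombination**
>
> For $t=0,1,2,\dots$, produce each of the $N$ rows of $X_{t+1}$ independently:
> 1. Draw two parents independently from the rows of $X_t$, with probabilities proportional to $w$.
> 2. Draw $A\sim\nu$.
> 3. Copy the loci in $A$ from the first parent and the other loci from the second.

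We call the $2N$ parent draws of a generation its *slots*. Let $\mathcal F_t$ be generated by $X_0$ and all draws that produce generations $1,\dots,t$. Write $\langle\phi\rangle_t$ for the average of $\phi$ over generation $t$, and $p_t=\bar eX_t$ for the allele frequencies.

In each generation, all slots pick the same parent with probability bounded away from zero. Hence all individuals share one genotype $x_\infty$ from an almost surely finite time $T_{\rm fix}$ onward.

For every affine function $\ell$,
$$\mathbb E[\langle\ell\rangle_{t+1}\mid\mathcal F_t]-\langle\ell\rangle_t=\frac{s}{\langle w\rangle_t}\big(\langle f\ell\rangle_t-\langle f\rangle_t\langle\ell\rangle_t\big). \tag{3}$$
If the population were a product distribution, (2) would make this a natural gradient step for $J$.

### 3.3 The auxiliary chain and its value function

The auxiliary chain is Algorithm 1 with $s=0$. We denote its law and expectation by $\mathbb P^0$ and $\mathbb E^0$. The norm $\|\cdot\|_k$ is always the $L^k(\mathbb P^0)$ norm. The neutral value function is
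$$H(X)=\mathbb E^0[f(x_\infty)\mid X_0=X].$$
The process $H_t=H(X_t)$ is a $\mathbb P^0$-martingale, and $H_t=f(x_\infty)$ for $t\ge T_{\rm fix}$.

Put $\sigma=Ns$ and $\kappa=1+|\sigma|$. Kimura's function is
$$K_\sigma(z)=\frac{1-e^{-2\sigma z}}{1-e^{-2\sigma}},\qquad K_0(z)=z.$$
On $[0,1]$ it satisfies $\sigma K_\sigma'+\frac12K_\sigma''=0$ and $|K_\sigma^{(k)}|\le(2\kappa)^k$ for $k=1,2,3$.

## 4 Main theory

### 4.1 Assumptions and propositions

**Assumption 4.1.** There is $r>0$ such that, for all $i\neq j$, the set $A\sim\nu$ contains exactly one of $i,j$ with probability at least $r$.

We take $r=1/2$ for free recombination. One-point crossover has $r=1/(n-1)$. The mixing window is
$$\tau=\lceil10r^{-1}\log(nN)\rceil.$$

**Assumption 4.2.** The rows of $X_0$ are independent samples from a product distribution $\mu$. We put $\alpha=\mu(f)$.

Only the founders are assumed to come from a product distribution. No assumption is made on $f$.

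**Proposition 4.3.** Under Assumption 4.2, $\mathbb E^0(H_t-\alpha)^2\le(t+1)/N$ for all $t$.

### 4.2 Convergence of the actor

We say that *tracking holds at level $\theta$* if the following is true for every deterministic $X_0$. There is an $\mathcal F_\tau$-measurable point $q\in[0,1]^n$ such that, with $g=g_q$, for $t\in\{\tau,\tau+1\}$ and every locus $i$:

- **(T1)** $\|H_t-J(q)-\langle g\rangle_t\|_2=O(\theta)$.
- **(T2)** $\|\langle g\rangle_\tau\|_2+\|p_{\tau,i}-q_i\|_2=O(\sqrt\theta)$, and $\mathbb E^0\langle g^4\rangle_t=O(1)$.
- **(T3)** $\big|\mathbb E^0[\langle\phi(q,\cdot)\rangle_t-\pi_q(\phi(q,\cdot))]\big|=O(\sqrt\theta)$ for every function $\phi$ with $|\phi|\le n^2$.

These conditions involve only the auxiliary chain.

**Theorem 4.4.** Suppose that Assumptions 4.1 and 4.2 hold, that tracking holds at a level $\theta\ge\tau/N$, and that
$$\mathcal E:=\kappa^5N\theta^{3/2}\log(nN)\le c$$
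for a sufficiently small constant $c$. Then
$$\mathbb P\big(T_{\rm fix}>C\kappa^2N\log(nN)\big)\le\frac1N,\qquad \big|\mathbb E K_\sigma(f(x_\infty))-K_\sigma(\alpha)\big|=O(\mathcal E).$$

### 4.3 Convergence of the critic

**Theorem 4.5.** Suppose that Assumption 4.1 holds.

(a) With free recombination, tracking holds at level $\theta=\tau N^{-8/9}$.

(b) With any recombination rule, tracking holds at level $\theta=n^2\tau/N$, provided that $N\theta^{3/2}\le1$.

**Remark 4.6.** Part (a) allows $n\gg N$. A population with only $N$ genotypes is then typically far from the product of its marginals, so we do not try to show that it is close to that product. We use instead that, *given the pedigree*, each individual has a product law and these laws nearly coincide.

### 4.4 Fixation probability and population size

**Corollary 4.7.** Under Assumptions 4.1 and 4.2, every trait $f:\{0,1\}^n\to\{0,1\}$ satisfies
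$$\big|\mathbb P(f(x_\infty)=1)-K_\sigma(\alpha)\big|\le C\kappa^5\log^{5/2}(nN)\cdot\begin{cases}N^{-1/3}&\text{for free recombination,}\\ n^3r^{-3/2}N^{-1/2}&\text{for any rule.}\end{cases}$$
For $f$ with values in $[0,1]$, the same bound holds with $\mathbb EK_\sigma(f(x_\infty))$ in place of the probability.

**Corollary 4.8.** Under the same assumptions, let $f$ be Boolean with $\alpha>0$, and let $\delta\in(0,1/2)$. Put $\Lambda=\log(2n)$ for free recombination and $\Lambda=n/r$ otherwise. Suppose that
$$0<s\le(\alpha\delta/\Lambda)^C,\qquad \frac{\log(2/\delta)}{2\alpha}\le Ns\le s^{-1/40}.$$
Then, with probability at least $1-\delta$, all individuals carry the same satisfying assignment of $f$ after $O((Ns)^2N\log(nN))$ generations.

**Remark 4.9.** For constant $\delta$, the smallest admissible population has size $O(1/(\alpha s))$ and needs $O(\alpha^{-3}s^{-1}\log(nN))$ generations. With free recombination, the advantage need only be inverse polylogarithmic in $n$.

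The population size has the right order for every trait with small $\alpha$. Indeed, $K_\sigma(\alpha)\le2\kappa\alpha$, so whenever the error in Corollary 4.7 is small, success with probability $1/2$ requires $1+Ns=\Omega(1/\alpha)$.

**Remark 4.10.** For fixed $\sigma$ and free recombination, the error vanishes whenever $\log n=o(N^{2/15})$. In this range a single gene, a majority of $n$ genes and a parity of $n$ genes have the same limiting fixation probability if their initial frequencies agree. For real-valued traits, the conclusion reads $\mathbb E\,e^{-2\sigma(f(x_\infty)-\alpha)}\to1$.

## 5 Conclusion and discussion

Weak selection fixes arbitrary Boolean traits in a finite population with two-parent inheritance, and it does so with the probability that Kimura computed for one gene.

Our bounds require $N|s|$ to be at most a small power of $N$. This covers the diffusion regime and the threshold population size. It does not cover the limit $N\to\infty$ with $s$ fixed, which [10] allows for the decoupled process. That limit, tight linkage with $Nr=O(1)$, diploidy and mutation are not settled here.

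## Appendix A Proof Sketch

**Theorem 4.4.** Over $\tau$ generations, the likelihood ratio between the true and auxiliary chains is close to one. By (T1), an increment of $H$ is almost an increment of the population average of an affine function. It therefore has mean about $sV$ and variance about $V/N$.

The variance $V$ depends on the trait, but the ratio of these two quantities does not. This makes $K_\sigma(H_t)$ almost a martingale. Telescoping the drift of $H_t$ also bounds the accumulated value of $V$, which limits how long selection can keep a locus polymorphic.

**Theorem 4.5.** Given the pedigree, freely recombining loci evolve independently. Over one window, the variance of each weighted allele frequency is a fraction of order $\theta$ of its largest possible value. By (1), the nonlinear terms of $J$ then have total $L^2$ norm $O(\theta)$, however many loci there are. For linked loci, we use instead that different loci usually descend from different ancestors.

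## Appendix B Preliminary Lemmas

### B.1 Comparison with the auxiliary chain

Let $L_t$ be the product of $w(\text{parent})/\langle w\rangle_t$ over the $2N$ slots that produce generation $t+1$. The density of $\mathbb P$ with respect to $\mathbb P^0$ on $\mathcal F_k$ is $L_0\cdots L_{k-1}$.

**Lemma B.1.** If $\theta\ge\tau/N$ and $\kappa^2\theta\le1/4$, then
$$\mathbb E^0[(L_t-1)^2\mid\mathcal F_t]\le4Ns^2,\qquad \|L_0\cdots L_{k-1}-1\|_2\le3\kappa\sqrt\theta\quad(k\le\tau+1).$$

*Proof.* Under $\mathbb P^0$ and given $\mathcal F_t$, the factors of $L_t$ are independent with mean one. Each has variance at most $s^2$, since $\langle w\rangle_t\ge1/2$ and $f$ has variance at most $1/4$. Hence $\mathbb E^0[L_t^2\mid\mathcal F_t]\le e^{2Ns^2}$. Now use $2Ns^2(\tau+1)\le4\kappa^2\theta\le1$ and $e^z-1\le2z$ on $[0,1]$. ∎

### B.2 The neutral pedigree

Let $M_t$ be the $N\times N$ stochastic matrix whose $j$-th row is $(e_k+e_l)/2$, where $k,l$ are the parents of individual $j$ of generation $t$. Under $\mathbb P^0$ these matrices are independent and identically distributed.

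**Lemma B.2.** Let $B_k=M_k\cdots M_1$. For all $k\geq0$,
$$\mathbb E^0\max_j|(e_j-\bar e)B_k|_1^2\le N^22^{-k},\qquad \mathbb E^0|\bar eB_k|_\infty^9=O(N^{-8}).$$

*Proof.* Let $M$ be one such matrix. To form $zM$, each of the two slots of individual $j$ sends mass $z_j/2$ to an independent uniform position. If the entries of $z$ sum to zero, so do those of $zM$. Moreover $zM$ has mean zero, and so $\mathbb E^0|zM|_2^2\le|z|_2^2/2$. Iterating, using $|\cdot|_1^2\le N|\cdot|_2^2$ and summing over $j$ proves the first bound.

For a probability vector $b$, define
$$Z_m(b)=N^{m-1}\sum_jb_j^m=\sum_jb_j(Nb_j)^{m-1}.$$
Jensen's inequality gives $Z_9\ge1$ and $Z_m\le Z_9^{(m-1)/8}$ for $1\le m\le9$.

Expand the ninth power of each entry of $bM$. Group the terms by the partition $P$ of the nine factors that records which factors use the same slot. The sum over slots of the $m$-th power of the mass is $(2N)^{1-m}Z_m(b)$. Therefore
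$$\mathbb E^0Z_9(bM)\le\sum_PN^{9-|P|}\prod_{D\in P}(2N)^{1-|D|}Z_{|D|}(b)\le\sum_P2^{|P|-9}Z_9(b)^{(9-|P|)/8}.$$
The last sum is at most $2^{-8}Z_9(b)+O(Z_9(b)^{7/8})\le Z_9(b)/2+C$. Since $Z_9(\bar e)=1$, iteration gives $\mathbb E^0Z_9(\bar eB_k)=O(1)$. This implies the second bound. ∎

### B.3 Loss of rare alleles

**Lemma B.3.** Suppose that an allele has frequency $y$ in $X_0$. Under $\mathbb P$, it is present in generation $N$ with probability at most $36\kappa y$.

*Proof.* Put $\rho=1+2|s|$, so that $\max w/\min w\le\rho\le2$. Let $y_t$ be the frequency of the allele. Given $\mathcal F_t$, the children lack the allele independently, each with probability at least
$$\frac{1-y_t}{1-y_t+\rho y_t}=\mathbb E_G(1-y_t)^G,$$
where $G$ is geometric on $\{1,2,\dots\}$ with mean $\rho$.

Let $Q_t(a)$ be the probability that an independent uniform $a$-subset of generation $t$ lacks the allele. The display gives $Q_{t+1}(a)\ge\mathbb EQ_t(a')$. Here $a'$ is the number of distinct values among $G_1+\dots+G_a$ uniform draws from $[N]$, with $G_1,\dots,G_a$ independent copies of $G$.

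Run the chain $a\mapsto a'$ from $a_0=N$. Since $Q_0(a)\ge1-ya$, the allele survives with probability at most $y\,\mathbb Ea_N$.

The function $\chi(z)=N(1-(1-1/N)^z)$ is concave and increasing. Hence $\mathbb Ea_k\le m_k$, where $m_0=N$ and $m_{k+1}=\chi(\rho m_k)$. The sequence $m_k$ is nonincreasing.

For $3\le z\le2N$, third-order Taylor expansion gives $\chi(z)\le z-z^2/(9N)$. So if $m_k\ge36\kappa$, then
$$m_{k+1}\le m_k+\frac{2|\sigma|m_k}{N}-\frac{m_k^2}{9N}\le m_k-\frac{m_k^2}{18N},$$
and thus $1/m_{k+1}\ge1/m_k+1/(18N)$. If $m_N\ge36\kappa$, summing these inequalities would give $m_N\le18$, a contradiction. ∎

### B.4 Proof of Proposition 4.3

From $X_t$, run two conditionally independent neutral continuations for $k\ge1$ generations. Let $x$ and $x'$ be the first individuals of their last generations.

Under $\mathbb P^0$, ancestry is independent of $X_0$, so $x$ and $x'$ both have law $\mu$. Given the ancestry, the pairs $(x_i,x_i')$ are independent over $i$. The two entries are equal if they descend from the same founder, and independent otherwise. Applying (1) at the mean of $\mu$ gives
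$$\mathbb E^0[f(x)f(x')]-\alpha^2=\sum_{I\ne\emptyset}W_I\,\mathbb P^0(\text{each locus in }I\text{ has the same founder in }x\text{ and }x').$$

At a given locus, the two ancestors in generation $t$ are independent and uniform. Distinct lineages merge with probability $1/N$ in each earlier generation. Every probability in the sum is therefore at most $(t+1)/N$. As $k\to\infty$, the left side tends to $\mathbb E^0(H_t-\alpha)^2$. ∎

## Appendix C Proof of Main Theorems

### C.1 Proof of Theorem 4.4

Put $\epsilon=\kappa^3\theta^{3/2}$. Since $\mathcal E\le c$, we have $\kappa^2\theta\le1/4$ and $\tau\le N$. For an initial population $X_0$, let $v(X_0)=\mathbb E^0V(q)$, with $q$ from the tracking condition. The following lemma is proved in Appendix D.

**Lemma C.1.** Let $X_0$ be deterministic.

(a) If $|u^{(k)}|\le(2\kappa)^k$ on $[0,1]$ for $k=1,2,3$, then
$$\mathbb E[u(H_{\tau+1})-u(H_\tau)]=\frac1N\,\mathbb E^0\Big[V(q)\,\big(\sigma u'+\tfrac12u''\big)(J(q))\Big]+O(\epsilon).$$

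(b) For every locus $i$, the quantity $h_t=p_{t,i}(1-p_{t,i})$ satisfies
$$\mathbb E[h_{\tau+1}-h_\tau]\le-\frac{\mathbb Eh_\tau}{2N}+\frac{\sigma^2v(X_0)}N+O(\epsilon).$$

By the Markov property, the lemma applies to the step from any $t\ge\tau$ to $t+1$, conditionally on $X_{t-\tau}$.

**Step 1: the accumulated additive variance.** Start from any population, and let $T$ satisfy $T\epsilon\le1$. Sums in Steps 1 and 2 run over $\tau\le t<\tau+T$. Apply part (a) with $u(z)=z$, telescope, and multiply by $\sigma$. Since $0\le H\le1$,
$$\frac{\sigma^2}N\sum_t\mathbb Ev(X_{t-\tau})\le|\sigma|\big(1+O(T\epsilon)\big)=O(\kappa).$$

**Step 2: the fixation time.** Summing part (b) and using Step 1 gives
$$\sum_t\mathbb Eh_t\le C_1\kappa N$$
for an absolute constant $C_1$. Choose $T=\lceil144C_1\kappa^2N\rceil$, which satisfies $T\epsilon\le1$ when $c$ is small. Then some $t<\tau+T$ has $\mathbb Eh_t\le1/(144\kappa)$.

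The rarer allele at locus $i$ has frequency at most $2h_t$. By Lemma B.3, the locus is still polymorphic at time $t+N$ with probability at most $1/2$.

Thus, from any population, each locus fixes with probability at least $1/2$ within $T_0=\tau+T+N=O(\kappa^2N)$ generations. Put $T_*=T_0\lceil\log_2(nN)\rceil$. The Markov property and a union bound over loci give $\mathbb P(T_{\rm fix}>T_*)\le1/N$.

**Step 3: the fixation probability.** For $u=K_\sigma$, the main term in part (a) vanishes. Hence
$$|\mathbb EK_\sigma(H_{T_*})-\mathbb EK_\sigma(H_\tau)|=O(T_*\epsilon)=O(\mathcal E).$$
By Step 2, the first expectation is within $1/N$ of $\mathbb EK_\sigma(f(x_\infty))$. By Lemma B.1, Proposition 4.3 and the Cauchy–Schwarz inequality,
$$|\mathbb EK_\sigma(H_\tau)-K_\sigma(\alpha)|\le2\kappa\,\|L_0\cdots L_{\tau-1}\|_2\,\|H_\tau-\alpha\|_2=O\big(\kappa\sqrt{\tau/N}\big).$$
Both errors are $O(\mathcal E)$ because $\theta\ge\tau/N$. ∎

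### C.2 Proof of Theorem 4.5: free recombination

We work under $\mathbb P^0$ with $X_0$ fixed. Let $\mathcal G$ be generated by all parent draws of all generations. Given $\mathcal G$, the columns of $(X_t)$ evolve independently, and $\mathbb E^0[X_t\mid\mathcal G,\mathcal F_{t-1}]=M_tX_{t-1}$.

Define
$$q=\bar eB_\tau X_0,\qquad d=\max_j|(e_j-\bar e)B_\tau|_1.$$
The point $q$ is measurable with respect to both $\mathcal G$ and $\mathcal F_\tau$. Lemma B.2 and $\tau\ge20\log(nN)$ give $\|d\|_2\le n^{-6}N^{-5}$. For every probability vector $b$,
$$|bB_\tau X_0-q|_\infty\le d. \tag{4}$$

**Step 1: single individuals.** Let $t\in\{\tau,\tau+1\}$. Given $\mathcal G$, each individual of generation $t$ has independent coordinates. By (4), its conditional law is within $nd$ of $\pi_q$ in total variation. This proves (T3). Together with (2) and $g^4\le n^4$, it also proves the fourth-moment bound in (T2).

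**Step 2: weighted allele frequencies.** Fix $k\ge0$. For $0\le l\le t$ put
$$a_l=\bar eM_{t+k}\cdots M_{l+1},\qquad q'=a_0X_0,\qquad \Theta=\sum_{l=1}^t|a_l|_\infty.$$
Each $a_l$ has the law of $\bar eB_{t+k-l}$, so Lemma B.2 gives $\|\Theta\|_2=O(\theta)$.

Given $\mathcal G$, the process $(a_lX_l)_{l\le t}$ is a martingale that starts at $q'$. Fix a locus $i$ and a generation $l$, and put $m_j=\mathbb E^0[(X_l)_{ji}\mid\mathcal G]$. The children are conditionally independent given the previous generation. So the $l$-th increment at locus $i$ has variance, given $\mathcal G$, at most
$$\sum_ja_{l,j}^2m_j(1-m_j)\le|a_l|_\infty\,q_i'(1-q_i').$$
Here we used concavity and $\sum_ja_{l,j}m_j=q_i'$.

It follows that, given $\mathcal G$, the vector $\xi=a_tX_t-q'$ has independent centered coordinates with
$$\mathbb E^0[\xi_i^2\mid\mathcal G]\le\min\{\Theta,1\}\,q_i'(1-q_i'). \tag{5}$$
The bound with $1$ in place of $\Theta$ holds because $q_i'+\xi_i\in[0,1]$.

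For $k=0$ and $t=\tau$, we have $q'=q$ and $\xi=p_\tau-q$. Then (5) and $V\le1/4$ give the remaining bounds in (T2).

**Step 3: linearization.** By (1) and (5),
$$\mathbb E^0\Big[\big(J(a_tX_t)-J(q')-\nabla J(q')\cdot\xi\big)^2\,\Big|\,\mathcal G\Big]\le\sum_{|I|\ge2}\min\{\Theta,1\}^{|I|}W_I(q')\le\Theta^2.$$
By (4), $|q'-q|_\infty\le d$. The tangent planes of $J$ at $q'$ and $q$ therefore differ by at most $4n^2d$ on $[0,1]^n$. Hence, uniformly in $k$,
$$\big\|J(a_tX_t)-J(q)-\nabla J(q)\cdot(a_tX_t-q)\big\|_2=O(\theta). \tag{6}$$

Now take conditional expectations given $\mathcal F_t$, which does not increase the norm. The vector $a_t$ is independent of $\mathcal F_t$ and has mean $\bar e$, so the linear term becomes $\langle g\rangle_t$.

Multilinearity and the independence of the columns give
$$J(a_tX_t)=\mathbb E^0[J(p_{t+k})\mid\mathcal G,\mathcal F_t].$$
The first term of (6) thus becomes $\mathbb E^0[J(p_{t+k})\mid\mathcal F_t]$, which converges boundedly to $H_t$ as $k\to\infty$. This proves (T1). ∎

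### C.3 Proof of Theorem 4.5: general recombination

We again work under $\mathbb P^0$, and now take $q=p_0$. The hypotheses $N\theta^{3/2}\le1$ and $N\theta\ge n^2$ imply $n^4\theta\le1$.

**Step 1: single individuals.** Trace the loci of an individual of generation $t\ge1$ backward. Let $c_k$ be the probability that two given loci lie in the same individual $k$ generations earlier. Then $c_{k+1}\le(1-r)c_k+1/N$, so
$$c_t\le(1-r)^t+\frac1{rN}.$$

The map from loci to founders has a law that is invariant under permutations of the founders. Conditioned on being injective, it is therefore a uniform injection. The same is true of $n$ independent uniform labels, and such labels produce the genotype law $\pi_{p_0}$. By a union bound over pairs of loci, the law of the individual is within
$$n^2\big((1-r)^t+1/(rN)\big) \tag{7}$$
of $\pi_{p_0}$ in total variation.

For $t\ge\tau$, the bound (7) is at most $2\theta$. Since $n^4\theta\le1$, this proves (T3) and the fourth-moment bound in (T2). Letting $t\to\infty$ in (7) also shows that
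$$|H(X)-J(\bar eX)|\le\theta\quad\text{for every population }X. \tag{8}$$

**Step 2: linearization.** The difference $p_{t,i}-q_i$ is a sum of $Nt$ martingale differences bounded by $1/N$. By Azuma's inequality, its $L^4$ norm is $O(\sqrt{t/N})$. Hence $\big\||p_t-q|_1\big\|_4=O(\sqrt\theta)$ for $t\le\tau+1$.

The derivative bounds on $J$ give
$$|\langle g\rangle_t|\le|p_t-q|_1,\qquad |J(p_t)-J(q)-\langle g\rangle_t|\le|p_t-q|_1^2.$$
Together with (8), these prove (T1) and the rest of (T2). ∎

### C.4 Proof of Corollaries 4.7 and 4.8

Substitute the levels from Theorem 4.5 into $\mathcal E$. The result is of the order of the right side of Corollary 4.7. If $\mathcal E>c$, that corollary is trivial. Otherwise $N\theta^{3/2}\le1$, and Theorems 4.4 and 4.5 apply. For Boolean $f$ we have $K_\sigma(f)=f$, which gives the stated form.

Under the hypotheses of Corollary 4.8, $N\ge1/(2s)$ and $\kappa\le2s^{-1/40}$. In both cases it follows that $\mathcal E=O(\Lambda^6s^{1/8})$. For a large enough exponent $C$, we get $\mathcal E\le c$, and the two error terms of Theorem 4.4 sum to at most $\delta/2$. Finally,
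$$K_\sigma(\alpha)\ge1-e^{-2\sigma\alpha}\ge1-\delta/2,$$
and $\kappa=O(Ns)$ gives the bound on the number of generations. ∎

## Appendix D Proof of Technical Lemma C.1

Put $L=L_0\cdots L_{\tau-1}$. We repeatedly use $1/N\le\theta\le1$, $|s|\le\kappa\theta$ and Lemma B.1.

**Moment bounds.** Define
$$\Delta=H_{\tau+1}-H_\tau,\qquad D=\langle g\rangle_{\tau+1}-\langle g\rangle_\tau.$$
By (T1) and (T2),
$$\|\Delta-D\|_2=O(\theta),\qquad \|H_\tau-J(q)\|_2=O(\sqrt\theta),\qquad \|\langle fg\rangle_\tau\|_2=O(1). \tag{9}$$

The function $g$ is affine and $\mathcal F_\tau$-measurable. Under $\mathbb P^0$ and given $\mathcal F_\tau$, the variable $D$ is therefore an average of $N$ independent, identically distributed, centered terms. Hence
$$\mathbb E^0[D^2\mid\mathcal F_\tau]=\frac{\mathbb E^0[\langle g^2\rangle_{\tau+1}\mid\mathcal F_\tau]-\langle g\rangle_\tau^2}{N},\qquad \mathbb E^0D^4=O(N^{-2}), \tag{10}$$
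where the second bound uses (T2).

We have $|\Delta|\le1$, and either $|\Delta|\le2|D|$ or $|\Delta|\le2|\Delta-D|$. Thus $|\Delta|^k\le2^k|D|^k+4(\Delta-D)^2$ for $k=3,4$, and
$$\mathbb E^0|\Delta|^3=O(\theta^{3/2}),\qquad \|\Delta^2\|_2=O(\theta). \tag{11}$$

**Part (a), first-order term.** Write $u(H_{\tau+1})-u(H_\tau)=u'(H_\tau)\Delta+R$. Under $\mathbb P^0$, both $\Delta$ and $D$ have conditional mean zero given $\mathcal F_\tau$. Therefore
$$\mathbb E[\Delta\mid\mathcal F_\tau]=\mathbb E[D\mid\mathcal F_\tau]+\mathbb E^0[(L_\tau-1)(\Delta-D)\mid\mathcal F_\tau].$$
By the conditional Cauchy–Schwarz inequality, the last term has $L^2(\mathbb P^0)$ norm $O(|s|\sqrt N\,\theta)=O(\kappa\theta^{3/2})$. Using (3) and $\|L\|_2=O(1)$, we obtain
$$\mathbb E[u'(H_\tau)\Delta]=s\,\mathbb E^0\left[L\,u'(H_\tau)\,\frac{\langle fg\rangle_\tau-\langle f\rangle_\tau\langle g\rangle_\tau}{\langle w\rangle_\tau}\right]+O(\epsilon).$$

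In this expectation we make four changes in turn:

1. Replace $L$ by $1$.
2. Replace $\langle w\rangle_\tau$ by $1$.
3. Drop $\langle f\rangle_\tau\langle g\rangle_\tau$.
4. Replace $u'(H_\tau)$ by $u'(J(q))$.

By Lemma B.1, (T2), (9) and the Cauchy–Schwarz inequality, each change alters the expectation by $O(\kappa^2\sqrt\theta)$. Since $|s|\kappa^2\sqrt\theta\le\epsilon$, condition (T3) and (2) now give
$$\mathbb E[u'(H_\tau)\Delta]=s\,\mathbb E^0[u'(J(q))V(q)]+O(\epsilon). \tag{12}$$

**Part (a), second-order term.** Since $|R|\le2\kappa^2\Delta^2$, the bounds in (11) give
$$|\mathbb ER-\mathbb E^0R|\le\|LL_\tau-1\|_2\,\|R\|_2=O(\epsilon).$$
Taylor's theorem and (11) give $\mathbb E^0R=\frac12\mathbb E^0[u''(H_\tau)\Delta^2]+O(\epsilon)$.

Replacing $u''(H_\tau)$ by $u''(J(q))$ costs $O(\kappa^3)\|H_\tau-J(q)\|_2\|\Delta^2\|_2=O(\epsilon)$. Replacing $\Delta^2$ by $D^2$ then costs $O(\kappa^2)\|\Delta-D\|_2\|\Delta+D\|_2=O(\epsilon)$. By (10), (T2), (T3) and (2),
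$$\mathbb ER=\frac1{2N}\mathbb E^0[u''(J(q))V(q)]+O(\epsilon).$$
Adding (12) proves part (a).

**Part (b).** Let $p=p_{\tau,i}$ and $p^*=\mathbb E[p_{\tau+1,i}\mid\mathcal F_\tau]$. Given $\mathcal F_\tau$, the count $Np_{\tau+1,i}$ is binomial with parameters $N$ and $p^*$. Therefore
$$\mathbb E[h_{\tau+1}\mid\mathcal F_\tau]=\Big(1-\frac1N\Big)p^*(1-p^*)\le\Big(1-\frac1N\Big)\big(h_\tau+(1-2p)(p^*-p)\big). \tag{13}$$

Apply (3) with $\ell(x)=x_i-q_i$, and pass to $\mathbb P^0$. Replace $L$ and $\langle w\rangle_\tau$ by $1$, drop $\langle f\rangle_\tau(p-q_i)$, and replace $1-2p$ by $1-2q_i$. Each step costs $O(|s|\kappa\sqrt\theta)=O(\epsilon)$. Then (T3) and (2) give
$$\mathbb E[(1-2p)(p^*-p)]=s\,\mathbb E^0\big[(1-2q_i)\,q_i(1-q_i)\,\partial_iJ(q)\big]+O(\epsilon).$$

Put $\bar h=\mathbb E^0[q_i(1-q_i)]$. By the Cauchy–Schwarz inequality, the main term has absolute value at most
$$|s|\sqrt{\bar h\,v(X_0)}\le\frac{\bar h}{4N}+\frac{\sigma^2v(X_0)}N.$$
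Finally, (T2) and Lemma B.1 give $\bar h=\mathbb Eh_\tau+O(\kappa\sqrt\theta)$. Substituting these bounds into the expectation of (13) proves part (b). ∎
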